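\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\thall}{\theta_{\text{all1}}}

\begin{document}

\title{The Largest Simple Capacity in Fingerprinting\\ and Group Testing with Binary Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Laarhoven showed that classical group testing with $c$ defectives, or equivalently the all-$1$ attack in fingerprinting, has simple capacity $(\ln 2)/c+O(1/c^2)$, a factor $\log_2 e$ below its joint capacity. We extend this from one channel to a sharp bound for all symmetric channels with a binary output. Once $c$ exceeds an absolute constant, which we do not compute, no such channel on any finite input alphabet has a larger simple capacity than classical group testing. We also determine the channels that attain this value, exactly or asymptotically.

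The main step is the inequality $I(X_1;Y)\le \ln(a)\ln(1-a)/(c-2\ln c)$, in nats, for $c\ge2$ i.i.d.\ inputs to a symmetric channel whose output bit has mean $a$. It is asymptotically tight for every $a$. For arbitrary independent inputs and without symmetry, we show that $\sum_j I(X_j;Y)\le\ln(a)\ln(1-a)+o(1)$ as the largest term tends to zero. Bounds for threshold group testing and for tuples of users follow.
\end{abstract}

\section{Introduction}

\subsection{Fingerprinting}

A distributor who marks every copy of a file differently can identify the source of a leak. This becomes harder when $c$ recipients merge their copies, since the forgery then carries only a little information about each of them. How little depends on the merging rule, and this amount determines how long the marks have to be.

\subsection{Group testing}

In group testing~\cite{dorfman} one looks for $c$ defective items among $n$ by testing pools. A classical test reports whether its pool contains a defective. Other tests respond only above a threshold, make errors, or react to the amount of each item in the pool. All of them return one bit, and we ask which is best when the items are decoded one at a time.

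\subsection{Model}

We use the common model for both problems from~\cite{laarhoven}, but allow any finite input alphabet $\Q$. Its size may depend on $c$.

\subsubsection{Encoder}
In each position of the code, the users receive independent symbols from a distribution $\mu$ on $\Q$. The symbols of the colluders (or defectives) are $X_1,\dots,X_c$. If $\Q=\{0,1\}$ we write $p=\mu(1)$.

\subsubsection{Collusion channel}
The output is a bit $Y$ with $\pr(Y=1\mid X_1,\dots,X_c)=\theta(X_1,\dots,X_c)$. The channel $\theta\colon\Q^c\to[0,1]$ is \emph{symmetric} if it is invariant under permutations of its arguments. We assume this everywhere except in Section~\ref{sec:asym}. For binary inputs, $\theta_z$ is the value of $\theta$ when $z$ inputs are $1$. Classical group testing is the all-$1$ attack $\thall$, given by $\theta_0=0$ and $\theta_z=1$ for $z\ge1$. We require neither monotonicity nor the marking assumption $\theta_0=0$, $\theta_c=1$.

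\subsubsection{Decoder}
A simple decoder judges a user from the outputs and that user's code word, whereas a joint decoder may use all code words. As in~\cite{huang,laarhoven}, the corresponding capacities of a known channel are
\begin{equation}\label{eq:cap}
C^s(\theta)=\max_\mu\frac{I(X_1;Y)}{\ln2},\qquad
C^j(\theta)=\max_\mu\frac{I(X_1,\dots,X_c;Y)}{c\ln 2}.
\end{equation}
Capacities are in bits, and all other information quantities are in nats. A capacity $C$ corresponds to a code length $\ell\sim(\log_2 n)/C$ as $n\to\infty$.

\subsection{Related work}

Separate decoding of items goes back to Malyutov and Mateev~\cite{malyutov}, and the efficiency $\ln2$ of the OR channel is also familiar from multiple access communication~\cite{cohen}. Building on Huang and Moulin~\cite{huang}, Laarhoven evaluated~\eqref{eq:cap} for a list of attacks and test models. In particular~\cite[Proposition~2]{laarhoven},
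\begin{equation}\label{eq:all1}
C^s(\thall)=\frac{\ln2}{c}+O\Big(\frac1{c^2}\Big),
\end{equation}
while $C^j(\thall)=1/c$. For the simple capacities of threshold models he gave ranges, supported by interpolation and numerics. Scarlett and Cevher~\cite{scarlett} extended the analysis of separate decoding to $c$ growing with $n$, with $I(X_1;Y)$ again the governing quantity. Later work found the order of the number of tests for many monotone channels~\cite{cheng}, and thresholds and algorithms for threshold group testing~\cite{hofstad,coja26}. These papers take the channel as given and do not maximize $C^s$ over channels.

For independent inputs one always has $\sum_jI(X_j;Y)\le H(Y)$, and hence $C^s(\theta)\le1/c$. Sharp versions for noisy uniform bits are due to Courtade and Kumar~\cite{courtade} and to Javanmard and Woodruff~\cite{javanmard}; there the extremal output copies one input. For uniform bits that are each weakly correlated with the output, the $2/\pi$ theorem of Khot, Kindler, Mossel and O'Donnell~\cite{kkmo} shows that majority asymptotically maximizes the sum of squared correlations. Our Theorem~\ref{thm:asym} is a statement of this type for mutual information and arbitrary input distributions.

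The closest result we know concerns the variance of $\pr(Y=1\mid X_1)$. Maximizing it amounts to maximizing the sum of squared degrees of a $c$-uniform hypergraph of given density. This was done by Ahlswede and Katona~\cite{ahlswede} for graphs, and recently for every fixed rank~\cite{squares}. The limiting extremal objects are cliques and their complements, that is, AND and OR. Combined with the best quadratic upper bound on relative entropy, this gives the asymptotic form of our Theorem~\ref{thm:bound} when $a=\pr(Y=1)$ equals $\frac12$. For $a<\frac12$ it gives the constant $((1-a)\ln(1-a)/a)^2$, which exceeds $(\ln2)^2$. Even together with the bound $H(Y)$, this route only bounds $C^s$ by about $0.93/c$. Our proofs do not use these results.

\subsection{Contributions and outline}

In Section~\ref{sec:simple} we prove that, for all sufficiently large $c$,
\[
\max_{\Q,\ \theta\text{ symmetric}}C^s(\theta)=C^s(\thall)\approx\frac{0.69}{c}.
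\]
We first give an explicit bound for every $c\ge2$, then describe the nearly optimal channels, and then deduce the exact statement. We also remove the symmetry assumption from the asymptotic bound. Section~\ref{sec:models} applies these results to the models of~\cite{laarhoven}, and Table~\ref{tab} summarizes them. Sections~\ref{sec:disc} and~\ref{sec:open} contain a discussion and open problems.

\begin{table}[t]
\centering
\caption{Bounds for symmetric channels with a binary output. Here $c_0$ and $\eta>0$ are absolute constants.}\label{tab}
\begin{tabular}{llll}\toprule
Channels & Bound & Range & Reference\\\midrule
all, on any finite alphabet & $C^s\le(\ln2)/(c-2\ln c)$ & $c\ge2$ & Theorem~\ref{thm:bound}\\
all, on any finite alphabet & $C^s\le C^s(\thall)$ & $c\ge c_0$ & Theorem~\ref{thm:exact}\\
binary, deterministic, marking assumption & $C^j/C^s\ge\log_2e-O(1/c)$ & $c\ge c_0$ & Corollary~\ref{cor:fp}\\
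threshold without a gap & $C^s>1/(\pi c\ln2)$ & $c\ge1$ & Corollary~\ref{cor:thr}\\
threshold models other than OR and AND & $C^s\le(\ln2-\eta)/c$ & large $c$ & Corollary~\ref{cor:thr}\\
all, with tuples of size $k$ & $C^{(k)}\le(\ln2+o(1))/c$ & $k=o(c)$ & Corollary~\ref{cor:tuple}\\\bottomrule
\end{tabular}
\end{table}

\section{Simple capacities}\label{sec:simple}

A \emph{system} is a triple $(\Q,\mu,\theta)$ with $\theta$ symmetric. We discard symbols of probability zero. Let $h$ and $d(\cdot\|\cdot)$ be the binary entropy and relative entropy, and put
\[
a=\pr(Y=1),\qquad b=1-a,\qquad s(x)=\pr(Y=1\mid X_1=x),\qquad I=I(X_1;Y)=\E\,d(s(X_1)\|a).
\]
For $B\subseteq\Q$, let $Y_B$ indicate that some input lies in $B$. We speak of an \emph{OR system} if $Y$ or $1-Y$ is almost surely equal to $Y_B$ for some $B$. In that case $I$ depends only on $c$ and $p=\mu(B)$, and we denote it by $I_{\rm OR}(p)$. Thus $C^s(\thall)=\max_pI_{\rm OR}(p)/\ln2$.

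We will work with the functions
\[
\Psi(t)=\ln(t)\ln(1-t),\qquad G=\Psi-h,\qquad \Lambda(z)=z-1-\ln z\ge0,
\]
where $\Psi(0)=\Psi(1)=0$ and $\Lambda(0)=\infty$. For $a\in(0,1)$ and $s,t\in[0,1]$ we also define
\begin{align}
\Delta(t,a)&=G(t)-G(a)-G'(a)(t-a)=d(t\|a)+\Psi(t)-\Psi(a)-\Psi'(a)(t-a),\label{eq:Delta}\\
z(s,t)&=\frac{st}{a}+\frac{(1-s)(1-t)}{b}=1+\frac{(s-a)(t-a)}{ab}.\notag
\end{align}

\begin{lemma}\label{lem:basic}
The function $\Psi$ is strictly concave, with maximum $\Psi(\frac12)=(\ln2)^2$, and $h\le\frac32\Psi$. On $(0,1)$, the function $G''$ is at least $1$ and increases with $|t-\frac12|$, and $t^2G''(t)$ is strictly increasing.
\end{lemma}

\begin{IEEEproof}
We have $\Psi'(t)=\frac{\ln(1-t)}t-\frac{\ln t}{1-t}$ and
\[
\Psi''(t)=-\frac{\ln(1-t)}{t^2}-\frac{\ln t}{(1-t)^2}-\frac2{t(1-t)}.
\]
This is negative, by $-\ln(1-x)<x/(1-x)$ at $x=t$ and $x=1-t$. Similarly, $-\ln(1-x)\ge x/(1-x/2)$ gives
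\[
\frac{h(t)}{\Psi(t)}=\frac{t}{-\ln(1-t)}+\frac{1-t}{-\ln t}\le\frac32 .
\]
Next,
\[
G''(t)=\Psi''(t)+\frac1{t(1-t)}=\sum_{k\ge0}\frac{t^k+(1-t)^k}{k+2},
\]
which is convex, symmetric about $\frac12$, and at least $1$. Finally, $t^2G''(t)=-\ln(1-t)-\frac{t^2\ln t}{(1-t)^2}-\frac t{1-t}$ has derivative $2t\Lambda(t)/(1-t)^3>0$.
\end{IEEEproof}

\subsection{Two independent inputs}

If $X$ and $W$ are independent, then $I(X;Y\mid W)\ge I(X;Y)$. We will show that for binary $Y$ this inequality has a definite surplus. The scalar inequalities that we need both follow from the next observation.

\begin{lemma}\label{lem:sign}
Let $F$ be twice continuously differentiable on $(0,1)$, with limits $F(0),F(1)\in[0,\infty]$, and let $F(a)=F'(a)=0$ for some $a\in(0,1)$. Suppose that $F''$ has finitely many zeros and that $\{F''>0\}$ is an interval or empty. Then $F>0$ on $(0,1)\setminus\{a\}$.
\end{lemma}

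\begin{IEEEproof}
If $F''\le0$ on all of $(a,1)$, then $F(1)<0$. The same applies to $(0,a)$ and $F(0)$. So the interval $\{F''>0\}$ meets both sides of $a$, and therefore contains $a$. Moving from $a$ towards either endpoint, $F$ is at first strictly convex, and hence positive. On the remaining part, if there is one, $F$ is concave, positive at one end and nonnegative at the other. It is therefore positive in between.
\end{IEEEproof}

\begin{lemma}\label{lem:scalar}
For $a\in(0,1)$ and $s,t\in[0,1]$,
\begin{align}
\Delta(t,a)&\le\ln(1/b)\,\Lambda(t/a),\label{eq:edge}\\
d(s\|a)\,\Delta(t,a)&\le\Psi(a)\,\Lambda(z(s,t)).\label{eq:key}
\end{align}
Equality holds in~\eqref{eq:edge} only for $t\in\{a,1\}$.
\end{lemma}

\begin{IEEEproof}
Let $F(t)$ be the right side of~\eqref{eq:edge} minus the left side. Then $F(a)=F'(a)=0$ and $F(0)=\infty$. Also $F(1)=0$, because
\[
\Delta(1,a)=-\ln a-\ln a\ln b-\frac ba\ln b+\ln a=\ln(1/b)\,\Lambda(1/a).
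\]
By Lemma~\ref{lem:basic}, $t^2F''(t)=\ln(1/b)-t^2G''(t)$ is strictly decreasing. Lemma~\ref{lem:sign} gives~\eqref{eq:edge} and its equality cases.

Both sides of~\eqref{eq:key} vanish if $t=a$. Fix $t\ne a$, and now let $F(s)$ be the right side of~\eqref{eq:key} minus the left side. Again $F(a)=F'(a)=0$. The inequality $F(1)\ge0$ is~\eqref{eq:edge} multiplied by $\ln(1/a)$. Since $\Delta(t,a)=\Delta(1-t,b)$, the inequality $F(0)\ge0$ follows in the same way from~\eqref{eq:edge} at $(1-t,b)$. For $0<s<1$, the sign of $F''(s)$ is that of
\[
\Psi(a)\Big(\frac{t-a}{ab}\Big)^2s(1-s)-\Delta(t,a)\,z(s,t)^2 .
\]
As $\Delta(t,a)>0$, this is a strictly concave quadratic in $s$. So Lemma~\ref{lem:sign} applies once more.
\end{IEEEproof}

\begin{proposition}\label{prop:two}
Let $X,W$ be independent and finite-valued, and let $Y$ be a bit with mean $a\in(0,1)$. Put $s(x)=\pr(Y=1\mid X=x)$, $t(w)=\pr(Y=1\mid W=w)$ and $\imath(x,y)=\ln\frac{\pr(y\mid x)}{\pr(y)}$. For every $w$ of positive probability,
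\begin{equation}\label{eq:point}
I(X;Y\mid W=w)\ge\E[\imath(X,Y)\mid W=w]+\E\,\Lambda\big(z(s(X),t(w))\big).
\end{equation}
Moreover,
\begin{equation}\label{eq:two}
I(X;Y\mid W)\ge I(X;Y)\,\frac{I(W;Y)+\E\,\Psi(t(W))}{\Psi(a)}.
\end{equation}
\end{proposition}

\begin{IEEEproof}
Write $z_x=z(s(x),t(w))=\sum_y\pr(y\mid x)\pr(y\mid w)/\pr(y)$. By independence, every $x$ of positive probability can occur together with $w$, so $z_x>0$. Hence
\[
R(y\mid x)=\frac{\pr(y\mid x)\,\pr(y\mid w)}{\pr(y)\,z_x}
\]
is a probability distribution in $y$. Since relative entropy is nonnegative,
\[
I(X;Y\mid W=w)\ge\E\Big[\ln\frac{R(Y\mid X)}{\pr(Y\mid w)}\Bigm|W=w\Big]=\E[\imath(X,Y)\mid W=w]-\E\ln z_X .
\]
This is~\eqref{eq:point}, because $\E z_X=1$. Averaging over $w$ and using~\eqref{eq:key} and independence, we get
\[
I(X;Y\mid W)\ge I(X;Y)\Big(1+\frac{\E\,\Delta(t(W),a)}{\Psi(a)}\Big).
\]
Now~\eqref{eq:two} follows, since by~\eqref{eq:Delta}
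\begin{equation}\label{eq:EDelta}
\E\,\Delta(t(W),a)=I(W;Y)+\E\,\Psi(t(W))-\Psi(a).
\end{equation}
\end{IEEEproof}

\subsection{Arbitrary symmetric channels}

Fixing one input of a system leaves a system with $c-1$ inputs, so~\eqref{eq:two} can be iterated.

\begin{theorem}\label{thm:bound}
Every system with $c\ge2$ inputs satisfies
\[
I(X_1;Y)\le\frac{\ln(a)\ln(1-a)}{c-2\ln c}.
\]
In particular, $C^s(\theta)\le(\ln2)/(c-2\ln c)$ for every symmetric $\theta$. For each $a\in(0,1)$, the all-$1$ attack with $(1-p)^c=1-a$ satisfies $cI\to\ln(a)\ln(1-a)$ as $c\to\infty$.
\end{theorem}

\begin{IEEEproof}
Define positive numbers by $\rho_1=\frac32$ and $\rho_c(1+\rho_c)=\rho_{c-1}$. We show by induction that $I\le\rho_c\Psi(a)$. For $c=1$ this follows from $I\le h(a)$ and Lemma~\ref{lem:basic}.

Let $c\ge2$. We may assume $I>0$. Put $\rho=I/\Psi(a)$ and $\psi=\E\,\Psi(s(X_1))$, so that $\psi\le\Psi(a)$ by concavity. By~\eqref{eq:two} and the induction hypothesis,
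\[
\rho\,(\rho\Psi(a)+\psi)\le I(X_2;Y\mid X_1)\le\rho_{c-1}\psi .
\]
Thus $\psi>0$. Dividing by $\psi$ gives $\rho(1+\rho)\le\rho_{c-1}$, that is, $\rho\le\rho_c$.

The numbers $n_k=1/\rho_k$ satisfy $n_k=n_{k-1}+1-\frac1{n_k+1}$. They increase, with $n_1=\frac23$ and $n_2>1$. So all increments are at least $\frac12$, and $n_k\ge k/2$. For $c\ge2$ it follows that
\[
n_c\ge c-\frac13-\sum_{k=2}^c\frac2{k+2}\ge c-\frac13-2\ln\frac{c+2}3\ge c-2\ln c>0 .
\]

For the all-$1$ attack we have $s(1)=1$, so $cI\ge cp\ln(1/a)$. Since $cp\to\ln(1/b)$, this matches the upper bound.
\end{IEEEproof}

The code length $(\log_2n)/C^s(\theta)$ is therefore at least $(c-2\ln c)\ln n/(\ln 2)^2$ for every symmetric one-bit test. For large $c$ this is about $2.08\,c\ln n$.

\subsection{Nearly optimal channels}

To see which systems come close to this bound, we need some slack in~\eqref{eq:key}.

\begin{lemma}\label{lem:slack}
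For every $\eps\in(0,\frac12)$ there is an $\eta>0$ such that
\[
(1+\eta)\,d(s\|a)\,\Delta(t,a)\le\Psi(a)\,\Lambda(z(s,t))
\]
whenever $|a-\frac12|\le\eta$, $s\in[\eps,1-\eps]$ and $t\in[0,1]$.
\end{lemma}

\begin{IEEEproof}
With $z=z(s,t)\ge\eps$, the left side of~\eqref{eq:key} divided by the right side is
\[
\frac{d(s\|a)}{(s-a)^2}\cdot\frac{\Delta(t,a)}{(t-a)^2}\cdot\frac{(z-1)^2}{\Lambda(z)}\cdot\frac{(ab)^2}{\Psi(a)}.
\]
Apply Taylor's formula
\[
\frac{f(y)-f(x)-f'(x)(y-x)}{(y-x)^2}=\int_0^1(1-r)f''(x+r(y-x))\,dr
\]
to $-h$, $G$ and $\Lambda$. It shows that each factor extends continuously to all $s\in[\eps,1-\eps]$, $t\in[0,1]$, $a\in[\frac14,\frac34]$.

It also bounds the factors at $a=\frac12$. The first increases strictly with $|s-\frac12|$, so it is less than $4\ln2$. The second increases with $|t-\frac12|$ by Lemma~\ref{lem:basic}, so it is at most $4\Delta(1,\frac12)=4\Lambda(2)\ln2$. The third increases with $z$, and $z\le2$, so it is at most $1/\Lambda(2)$. The fourth equals $(4\ln2)^{-2}$. Hence the product is less than $1$ at $a=\frac12$, and the claim follows by compactness.
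\end{IEEEproof}

\begin{theorem}\label{thm:stable}
Consider a sequence of systems with $c\to\infty$. Then $cI\to(\ln2)^2$ if and only if, after replacing $Y$ by $1-Y$ where necessary, there are sets $B\subseteq\Q$ with
\[
c\mu(B)\to\ln2\qquad\text{and}\qquad\pr(Y\ne Y_B)\to0 .
\]
In this case $a\to\frac12$, and $B$ can be chosen so that in addition
\begin{equation}\label{eq:extra}
\min_{x\in B}s(x)\to1,\qquad c\,\E[d(s(X_1)\|a);X_1\notin B]\to0 .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Suppose $cI\to(\ln2)^2$. Theorem~\ref{thm:bound} forces $a\to\frac12$, so $cI=\Psi(a)+o(1)$. Write $s=s(X_c)$ and fix $\eps\in(0,\frac12)$. We first show that
\[
D=c\,\E[d(s\|a);\ \eps\le s\le1-\eps]\to0 .
\]
Fix $\delta\in(0,1)$, and let $k=\lfloor\delta c\rfloor$, $W=(X_1,\dots,X_k)$ and $t=\pr(Y=1\mid W)$. Put $\psi=\E\,\Psi(t)\le\Psi(a)$ and $\gamma=\E\,\Delta(t,a)=O(1)$. Average~\eqref{eq:point} with $X=X_c$. Use Lemma~\ref{lem:slack} where $s\in[\eps,1-\eps]$, and~\eqref{eq:key} elsewhere. Together with Theorem~\ref{thm:bound} for $c-k$ inputs, this gives
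\[
cI+(cI+\eta D)\frac{\gamma}{\Psi(a)}\le c\,I(X_c;Y\mid W)\le\frac{\psi}{1-\delta}+o(1).
\]
By independence $I(W;Y)\ge kI$. So~\eqref{eq:EDelta} yields
\[
cI\Big(1+\frac\gamma{\Psi(a)}\Big)=I(W;Y)+\psi+o(1)\ge\delta\Psi(a)+\psi-o(1).
\]
Subtracting, we find
\[
\frac{\eta D\gamma}{\Psi(a)}\le\frac{\delta\psi}{1-\delta}-\delta\Psi(a)+o(1)\le\frac{\delta^2\Psi(a)}{1-\delta}+o(1).
\]
On the other hand, $G''\ge1$, Bessel's inequality and $d(s\|a)\le(s-a)^2/(ab)$ give in turn
\[
\gamma\ge\tfrac12\Var(t)\ge\tfrac k2\Var(s)\ge\tfrac k2\,ab\,I=\tfrac18\delta\Psi(a)+o(1).
\]
Hence $\limsup\eta D\le8\delta(\ln2)^2/(1-\delta)$. Since $\eta$ does not depend on $\delta$, we conclude that $D\to0$.

Now let $\eps=\eps_c\to0$ so slowly that still $D\to0$. Put $B_0=\{x:s(x)<\eps\}$, $B_1=\{x:s(x)>1-\eps\}$ and $\lambda_y=c\mu(B_y)$. On both sets $d(s\|a)\to\ln2$ uniformly, so $\lambda_0+\lambda_1\to\ln2$. By the union bound,
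\[
\pr(Y_{B_0}=1,\,Y=1)\le\eps\lambda_0,\qquad\pr(Y_{B_1}=1,\,Y=0)\le\eps\lambda_1 .
\]
Therefore $\pr(Y_{B_0}=Y_{B_1}=1)\to0$. This probability equals $(1-e^{-\lambda_0})(1-e^{-\lambda_1})+o(1)$, so $\min(\lambda_0,\lambda_1)\to0$. Complementing $Y$ where necessary, we may assume $\lambda_0\to0$. Then $B=B_1$ satisfies $c\mu(B)\to\ln2$ and~\eqref{eq:extra}. The means of $Y$ and $Y_B$ both tend to $\frac12$ and $\pr(Y_B=1,Y=0)\to0$, so $\pr(Y\ne Y_B)\to0$.

Conversely, suppose $c\mu(B)\to\ln2$ and $\pr(Y\ne Y_B)\to0$. Then $a\to\frac12$. If $N$ counts the inputs in $B$, then
\[
c\,\pr(X_1\in B,Y=0)=\E[N(1-Y)]\le\sqrt{\E[N^2]\,\pr(Y\ne Y_B)}\to0 .
\]
By convexity, $cI\ge c\mu(B)\,d(\pr(Y=1\mid X_1\in B)\|a)\to(\ln2)^2$. Theorem~\ref{thm:bound} gives the matching upper bound.
\end{IEEEproof}

\subsection{Optimal channels}

We now pass from approximate to exact structure, in the manner of the stability method in extremal graph theory~\cite{simonovits}.

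\begin{theorem}\label{thm:exact}
There is an absolute constant $c_0$ such that, for all $c\ge c_0$, all finite alphabets $\Q$ and all symmetric channels $\theta\colon\Q^c\to[0,1]$,
\[
C^s(\theta)\le C^s(\thall)=\frac{\ln2}c+O\Big(\frac1{c^2}\Big).
\]
Equality holds if and only if two symbols of $\Q$ can be labeled $0$ and $1$ so that the restriction of $\theta$ to $\{0,1\}^c$ is $\thall$ or $1-\thall$.
\end{theorem}

\begin{IEEEproof}
We show that, for large $c$, every system with $I\ge\max_pI_{\rm OR}(p)$ is an OR system. This gives the inequality. In case of equality, an optimal $\mu$ yields an OR system with $0<\mu(B)<1$, and we take one symbol of its support inside $B$ and one outside. The converse is clear, and the expansion is~\eqref{eq:all1}.

Suppose there are counterexamples for infinitely many $c$. By compactness, $I$ has a maximum over all $(\mu,\theta)$ on the alphabet of a counterexample. Either the counterexample attains it, or it exceeds $\max_pI_{\rm OR}(p)$ and every maximizer is a counterexample. So we may assume that our counterexamples are maximizers. By Theorem~\ref{thm:bound} they satisfy $cI\to(\ln2)^2$. Complement $Y$ where necessary, and take $B$ as in Theorem~\ref{thm:stable}, including~\eqref{eq:extra}.

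\emph{Step 1: every $s(x)$ is close to $\frac12$ or to $1$.}
Fix a symbol $x$, and replace $\mu$ by $(1-r)\mu+r\delta_x$, where $\delta_x$ is the point mass at $x$. For small $r$ of either sign this does not change the support of $(X_1,Y)$. So $I$ is differentiable in $r$, and its derivative vanishes at $r=0$. At that point the law $P$ of $(X_1,Y)$ has derivative $\dot P=\sum_{j=1}^c(P(\cdot\mid X_j=x)-P)$. The derivative of $I$ is $\sum_{x',y}\dot P(x',y)\,\imath(x',y)$, as the other terms cancel because total masses are constant. By symmetry we obtain
\[
cI=d(s(x)\|a)+(c-1)\,\E[\imath(X_1,Y)\mid X_2=x].
\]
Write $t=s(x)$. By~\eqref{eq:point} and Theorem~\ref{thm:bound} for $c-1$ inputs,
\[
cI\le d(t\|a)+(1+o(1))\Psi(t)-(c-1)\,\E\,\Lambda(z(s(X_1),t)).
\]
Take any subsequence and any choice of symbols $x$ along which $t$ converges, say to $\tau$. Since $\Lambda\ge0$, we may restrict the last expectation to $X_1\in B$. There $z\to2\tau$ uniformly, and $(c-1)\mu(B)\to\ln 2$. So $\tau>0$, and
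\[
(\ln2)^2\le d(\tau\|\tfrac12)+\Psi(\tau)-\Lambda(2\tau)\ln2 .
\]
This says that $\Delta(\tau,\frac12)\ge\Lambda(2\tau)\ln2$, so $\tau\in\{\frac12,1\}$ by Lemma~\ref{lem:scalar}. Hence the distance from $s(x)$ to $\{\frac12,1\}$ tends to zero uniformly in $x$.

Enlarge $B$ to $\{x:s(x)>\frac34\}$. By~\eqref{eq:extra} this adds mass $o(1/c)$. With $p=\mu(B)$ we now have $cp\to\ln2$, while $s\to1$ uniformly on $B$ and $s\to\frac12$ uniformly off $B$.

\emph{Step 2: comparison with $Y_B$.}
Write $s=s(X_1)$, and define
\begin{gather*}
e_0=\pr(Y=1,Y_B=0),\qquad e_1=\pr(Y=0,Y_B=1),\qquad m=c\,\E[1-s;X_1\in B],\\
\sigma=\E[s\mid X_1\notin B],\qquad V=c\,\E[(s-\sigma)^2;X_1\notin B].
\end{gather*}
The union bound gives $e_1\le m$. From $I=h(a)-\E h(s)$ we get
\begin{equation}\label{eq:split}
cI=c\big[h(a)-(1-p)h(\sigma)\big]-c\,\E[h(s);X_1\in B]+c\,\E[d(s\|\sigma);X_1\notin B].
\end{equation}
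We estimate the three terms in turn. Let
\[
\Phi(y)=c\Big[h(y)-(1-p)\,h\Big(\frac{y-p}{1-p}\Big)\Big],\qquad\text{so that}\qquad\Phi'(y)=c\ln\Big(1-\frac py\Big).
\]
We have $(1-p)\sigma=a-p+m/c$. Both $\sigma$ and $(a-p)/(1-p)$ tend to $\frac12$, where $h'$ vanishes. So the first term of~\eqref{eq:split} is $\Phi(a)+o(1)m$. For $a^*=1-(1-p)^c$ we have $\Phi(a^*)=cI_{\rm OR}(p)$ and $a-a^*=e_0-e_1$. Since $a,a^*\to\frac12$, the mean value theorem shows that the first term equals
\[
cI_{\rm OR}(p)-(2\ln2+o(1))(e_0-e_1)+o(1)m .
\]
For large $c$ we have $h(s)\ge20(1-s)$ on $B$, so the second term is at most $-20m$. The third term is at most $(2+o(1))V$.

To bound $V$, let $v(x)=s(x)-\sigma$ for $x\notin B$ and $v(x)=0$ for $x\in B$, and put $S=\sum_jv(X_j)$. Since $\E v(X_1)=0$ and $v$ vanishes on $B$,
\[
\E[S^2]=\E[SY]=V,\qquad\E[SY_B]=0,\qquad\E[S^2;Y_B=0]=(1-p)^{c-1}V .
\]
The Cauchy--Schwarz inequality on each of the two events that make up $\{Y\ne Y_B\}$ gives
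\[
V=\E[S(Y-Y_B)]\le\sqrt{e_0(1-p)^{c-1}V}+\sqrt{e_1V}.
\]
Using $(x+y)^2\le\frac54x^2+5y^2$ and $(1-p)^{c-1}\to\frac12$, we get $V\le(\frac58+o(1))e_0+5e_1$. Altogether,
\[
cI-cI_{\rm OR}(p)\le-\big(2\ln2-\tfrac54-o(1)\big)e_0+\big(2\ln2+10+o(1)\big)e_1-(20-o(1))m .
\]
As $2\ln2-\frac54>0.13$ and $e_1\le m$, the right side is at most $-e_0/10-m$ for large $c$. The left side is nonnegative, so $e_0=e_1=m=0$. Thus $Y=Y_B$ almost surely, a contradiction.
\end{IEEEproof}

\subsection{Asymmetric channels}\label{sec:asym}

Without symmetry, $Y$ may copy one input, and then $\sum_jI(X_j;Y)=h(a)$. If no single input is informative, the bound $\Psi(a)$ survives. The proof symmetrizes the inputs using the classical idea of accompanying laws~\cite{gnedenko}.

\begin{theorem}\label{thm:asym}
For every $\eps>0$ there is a $\delta>0$ with the following property. If $X_1,\dots,X_c$ are independent and finite-valued, $Y$ is a bit with mean $a$, and $I(X_j;Y)\le\delta$ for all $j$, then
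\[
\sum_{j=1}^cI(X_j;Y)\le\ln(a)\ln(1-a)+\eps .
\]
\end{theorem}

\begin{IEEEproof}
Write $I_j=I(X_j;Y)$ and $s_j=\pr(Y=1\mid X_j)$. Suppose there is a sequence of examples with $\max_jI_j\to0$ and $\sum_jI_j>\Psi(a)+\eps$. Then $c\to\infty$. Since $\sum_jI_j\le h(a)$, the mean $a$ stays in a compact subinterval of $(0,1)$.

With a small probability $r$, replace $Y$ by an independent bit of mean $a$. This preserves $a$ and multiplies each $s_j-a$ by $1-r$. The function $d(s\|a)/(s-a)^2$ is positive and uniformly continuous on the relevant compact set. So each $I_j$ is multiplied by a factor that tends to $1$ uniformly as $r\to0$. Fixing a small $r>0$, we may assume that $\sum_jI_j>\Psi(a)+\eps/2$ and that all $s_j$ lie in a fixed compact subinterval of $(0,1)$.

Let $K(g)=\ln(b+ae^g)-ag$. Then $0\le K''\le\frac14$ and
\begin{equation}\label{eq:dual}
d(s\|a)=\sup_{g\in\mathbb R}\,[(s-a)g-K(g)].
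\end{equation}
For $s=s_j$ the supremum is attained at $g_j=\ln\frac{bs_j}{a(1-s_j)}=\frac{s_j-a}{ab}+O((s_j-a)^2)$. By Pinsker's inequality, both $\E g_j$ and $\E g_j^2$ are $O(I_j)$. Put $f_j=g_j-\E g_j$, which is a function of $X_j$, and $S=\sum_jf_j$. Using $f_j$ instead of $g_j$ in~\eqref{eq:dual} loses at most $(\E g_j)^2/8=O(I_j^2)$. Therefore
\[
\sum_jI_j\le\E[SY]-\sum_j\E K(f_j)+o(1).
\]

Let $\tilde X_1,\dots,\tilde X_c$ be i.i.d.\ copies of $(U,X_U)$, where $U$ is an independent uniform index in $\{1,\dots,c\}$. Put $f(j,x)=f_j(x)$ and $\tilde S=\sum_if(\tilde X_i)$. Then $S$ and $\tilde S$ are centered and have the same bounded variance. If $\varphi_j$ is the characteristic function of $f_j$, then those of $S$ and $\tilde S$ are $\prod_j\varphi_j$ and $(\frac1c\sum_j\varphi_j)^c$. At any fixed argument $\varphi_j-1=O(I_j)$, so both equal $\exp(\sum_j(\varphi_j-1))+o(1)$. Along a subsequence, $S$ and $\tilde S$ thus converge in law to the same limit. As their second moments are bounded, they can be coupled so that $\E|S-\tilde S|\to0$.

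Extend this coupling to a Markov chain $Y-S-\tilde S-(\tilde X_1,\dots,\tilde X_c)$. The conditional law of $Y$ given the $\tilde X_i$ depends only on $\tilde S$, so it is a symmetric channel with output mean $a$. By~\eqref{eq:dual},
\[
c\,I(\tilde X_1;Y)\ge\E[\tilde SY]-\sum_j\E K(f_j)\ge\Psi(a)+\eps/2-o(1).
\]
This contradicts Theorem~\ref{thm:bound}.
\end{IEEEproof}

At most $(\ln2)/\delta$ independent inputs can have $I(X_j;Y)>\delta$. Applying the theorem to the others shows that $\min_jI(X_j;Y)\le((\ln2)^2+o(1))/c$, uniformly over all independent finite-valued inputs and all channels with a binary output.

\section{Specific models}\label{sec:models}

\subsection{Fingerprinting}

For a binary deterministic attack that satisfies the marking assumption, $C^j=1/c$~\cite[Lemma~1]{laarhoven}. The factor $\log_2e$ found there for the all-$1$ attack turns out to be the smallest asymptotic gap in this class.

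\begin{corollary}\label{cor:fp}
Let $c\ge c_0$. Among the binary symmetric attacks that satisfy the marking assumption, $C^s$ is maximized exactly by the all-$1$ attack (OR) and the all-$0$ attack (AND). Every deterministic attack in this class has $C^j/C^s\ge\log_2e-O(1/c)$.
\end{corollary}

\begin{IEEEproof}
On a binary alphabet, the equality cases of Theorem~\ref{thm:exact} are OR, AND and their complements. The complements violate the marking assumption. The second claim follows from Theorem~\ref{thm:exact} and $C^j=1/c$.
\end{IEEEproof}

\subsection{Group testing}

A threshold model with parameters $0\le l<u\le c$ has $\theta_z=0$ for $z\le l$ and $\theta_z=1$ for $z\ge u$. For $l<z<u$ it has either $\theta_z=\frac12$ (coin-flip gap) or $\theta_z=\frac{z-l}{u-l}$ (interleaving gap). The next result proves the upper ends of the three ranges for $C^s$ in~\cite[Table~I]{laarhoven}, and the lower end for the model without a gap.

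\begin{corollary}\label{cor:thr}
All threshold models have $C^s\le(\ln2)/c+O(1/c^2)$. There is an $\eta>0$ such that, for large $c$, all those with $(l,u)\notin\{(0,1),(c-1,c)\}$ have $C^s\le(\ln2-\eta)/c$. If $u=l+1$, then $C^s>1/(\pi c\ln2)$ for all $c$ and $u$.
\end{corollary}

\begin{IEEEproof}
The first claim is a case of Theorem~\ref{thm:exact}. If the second were false, some sequence of these models would have $cI\to(\ln2)^2$. The set $B$ of Theorem~\ref{thm:stable} is then a single symbol, and the probabilities that it occurs zero times and exactly once stay bounded away from zero. So $\pr(Y\ne Y_B)\to0$ forces $\max(|\theta_1-\theta_0|,|\theta_c-\theta_{c-1}|)\to1$. But in these models both differences are at most $\frac12$.

For the last claim, put $\alpha=u-\frac12$, $\beta=c-u+\frac12$ and $p=\alpha/c$. We have $s(1)-s(0)=\binom{c-1}{u-1}p^{u-1}(1-p)^{c-u}$, so Pinsker's inequality gives
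\[
I\ge2p(1-p)(s(1)-s(0))^2=2\Big(\frac{(c-1)!\;\alpha^\alpha\beta^\beta}{c^c\,(u-1)!\,(c-u)!}\Big)^2 .
\]
Since $\ln k>\int_{k-1/2}^{k+1/2}\ln x\,dx$ for $k\ge1$, the ratio $k!/((k+\frac12)/e)^{k+1/2}$ increases with $k\ge0$ to its limit $\sqrt{2\pi}$. Hence $(u-1)!\,(c-u)!<2\pi\alpha^\alpha\beta^\beta e^{-c}$. With Stirling's bound $(c-1)!>\sqrt{2\pi/c}\,(c/e)^c$ we get $I>1/(\pi c)$.
\end{IEEEproof}

\subsection{Tuple capacities}

Laarhoven~\cite[Section~V-B]{laarhoven} asks what is gained by examining $k$ users at a time. The natural interpolation between the two quantities in~\eqref{eq:cap} is
\[
C^{(k)}(\theta)=\max_\mu\frac{I(X_1,\dots,X_k;Y)}{k\ln2}.
\]
We take this as a definition and do not prove a coding theorem for it. Because Theorem~\ref{thm:exact} allows any alphabet, it applies to tuples directly.

\begin{corollary}\label{cor:tuple}
Let $m=\lfloor c/k\rfloor\ge c_0$, and let $C_m$ be the simple capacity of the all-$1$ attack with $m$ colluders. Every symmetric channel with $c$ inputs and a binary output has $C^{(k)}(\theta)\le C_m/k$. If $k$ divides $c$, then $\thall$ attains this bound. For $k=o(c)$ we have $\sup_\theta C^{(k)}(\theta)\sim(\ln2)/c$.
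\end{corollary}

\begin{IEEEproof}
Treat $m$ disjoint blocks of $k$ inputs as symbols from $\Q^k$, and average over the remaining inputs. The result is a system with $m$ inputs, to which Theorem~\ref{thm:exact} applies. If $k$ divides $c$ and $\theta=\thall$, it is an OR system in which $B$ has probability $1-(1-p)^k$, and this takes every value in $(0,1)$. For $k=o(c)$, the upper bound follows from~\eqref{eq:all1} and the lower bound from $C^{(k)}(\thall)\ge C^s(\thall)$.
\end{IEEEproof}

\section{Discussion}\label{sec:disc}

With independent inputs, a joint decoder can obtain one full bit from a symmetric one-bit test. For large $c$, the information available to simple decoders adds up to at most $\ln2+o(1)$ bits, however the test is built. The factor $\log_2e$ of~\cite{laarhoven} is thus the asymptotic ratio between the best joint and the best simple capacity over this whole class. Thresholds, graded doses and larger input alphabets do not reduce it.

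These are statements about the capacities~\eqref{eq:cap}, and they are not bounds on computational complexity. Structured designs with decoders that pass information between items do reach the joint bound of sparse classical group testing in polynomial time~\cite{coja21}.

\section{Open problems}\label{sec:open}

\subsection{Small coalitions}

Our proof of Theorem~\ref{thm:exact} gives no value for $c_0$, and for smaller $c$ we only have Theorem~\ref{thm:bound}. We conjecture that the all-$1$ attack is optimal for every $c$.

\subsection{Non-binary outputs}

In $q$-ary fingerprinting the output also has $q$ values, which our results do not cover. What is the largest limiting value of $cI(X_1;Y)$ for $q\ge3$ outputs, and what replaces $\ln(a)\ln(1-a)$?

\end{document}
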